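\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\model}{\textsc{Inc-FedUCB}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Analysis of Incentivized Communication\\ for Federated Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \model{} protocol of Wei, Li, Xu and Wang pays self-interested clients to share
data in a federated linear bandit. It attains $O(d\sqrt T\log T)$ regret, with
communication and payments logarithmic in $T$. The original analysis classifies epochs
twice: as long or short to bound communication, and as good or bad to bound regret.
We give a proof with neither classification. The number of communication rounds and
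the sum of the confidence widths each satisfy a quadratic inequality, obtained by
applying Cauchy--Schwarz across all epochs. The payment bound is then immediate. The
only bandit result we import is the self-normalized martingale inequality. We also
justify the confidence sets under partial participation, and show that two details of
the printed original must be read as in its proof, since otherwise the theorem is false.
\end{abstract}

\section{Introduction}

In federated bandit learning, $N$ clients face the same decision problem and pool their
observations through a server. Sharing has a cost, so a client may decline to take part.
\citet{wei2023} address this with \model, in which the server buys enough data at each
communication round to hold a fraction $\beta$ of the determinant of the full covariance
matrix. Their main result (Theorem~4 of that paper) bounds the total payment, gives
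communication cost $O(N^2d^3\log T)$ for every $\beta$, and gives regret
$O(d\sqrt T\log T)$ when $\beta\ge e^{-1/N}$.

Their proof treats the three quantities by separate arguments. Rounds are counted by
dividing the epochs at a cutoff length, which is then optimized. Payments are bounded
through a telescoping product of determinant ratios. For the regret, the epochs are
divided again, according to whether the server's determinant doubles. One class is
compared step by step with a centralized learner, and the other is counted and bounded
through the communication trigger.

We show that all epochs can be treated alike. Let $P$ be the number of rounds, $Z$ the
sum of the confidence widths, $D_c$ the communication threshold, and $R=O(d\log T)$ the
usual bound on the growth of the log-determinant. On every run,
\begin{equation}\label{eq:two}
  D_cP^2\le T\bigl(R+P\log(1/\beta)\bigr),
  \qquad
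  Z^2\le R\bigl(T/\beta+(1+N\sqrt{2D_c})\,Z\bigr).
\end{equation}
Each inequality takes a few lines to prove, and solving them gives the stated rates.
There is no cutoff to tune, no count of doubling epochs, and no elliptical potential
argument for a centralized learner. For the payments, it is enough that no client is
paid more than its cost. We also prove the confidence bound, which the original paper
quotes from a setting where every client uploads.

\section{Related Work}

\paragraph{Federated Bandit Learning}
The determinant trigger and both classifications of epochs come from the analysis of
DisLinUCB by \citet{wang2020}, which builds on \citet{abbasi2011}. We keep one
computation from that analysis: the estimate~\eqref{eq:local} for a client whose trigger
has not fired. It is used there for bad epochs, and here for every epoch.
\citet{he2022} observed that martingale concentration does not apply directly when the
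server holds an irregular, data-dependent subset of the samples. Their remedy compares
the global noise sum with the sums left at individual clients.
Lemma~\ref{lem:conf}(b) adapts their argument.

\paragraph{Incentivized Federated Bandits}
The model, the algorithm, the threshold $D_c$ and the rates are all due to
\citet{wei2023}. \citet{wei2024} keep the protocol and its rates while making the
mechanism truthful. Our regret and communication proofs use only the determinant
constraint, so they do not depend on how participants are selected.

\paragraph{Batched Bandit Learning}
Bounding the widths in a batch by a trace is a known technique \citep{han2020}.
\citet{ruan2021} compare such traces with log-determinant increments, assuming that each
trace is at most one. We make no such assumption. Instead, the trigger turns the excess
into a term linear in $Z$. Solving a self-bounding inequality of this kind is familiar
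from small-loss bounds in online learning \citep{cesa2006}.

\section{Preliminaries}

\subsection{Federated Bandit Learning}

At step $t\in[T]$, where $T\ge2$, an arbitrary client $i_t\in[N]$ chooses $\bx_t$ from an
arm set $\cA_t\subseteq\mathbb R^d$ and observes $y_t=\bx_t^\top\theta_\star+\eta_t$.
The arms and $\theta_\star$ have Euclidean norm at most one. Given the past and
$(i_t,\cA_t,\bx_t)$, the noise $\eta_t$ is centered and $\sigma$-sub-Gaussian. The regret
is $R_T=\sum_t r_t$, where $r_t=\max_{\bx\in\cA_t}(\bx-\bx_t)^\top\theta_\star$. We write
$C_T$ for the number of scalars transmitted and $M_T$ for the total payment. For
$A\subseteq[T]$, let
\[
  X(A)=\sum_{t\in A}\bx_t\bx_t^\top,\qquad \xi(A)=\sum_{t\in A}\eta_t\bx_t .
\]
The constants in our $O(\cdot)$ bounds depend only on $\sigma$ and on the regularization
parameter $\lambda>0$.

\subsection{Incentivized Federated Bandits}\label{sec:protocol}

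We recall \model. Let its communication rounds occur at the ends of steps
$t_1<\dots<t_P$, and set $t_0=0$ and $t_{P+1}=T$. Epoch $p$ is
$E_p=\{t_{p-1}+1,\dots,t_p\}$ and has length $n_p$. The last epoch is ignored if it is
empty. (Letting $P$ count epochs changes it by at most one and affects none of the rates.)
Let $W_p=\lambda I+X([t_p])$, and let $G_p$ be $\lambda I$ plus the covariance matrix of
the samples uploaded in the first $p$ rounds. Thus $G_0=W_0=\lambda I$. We also write
$V_T=\lambda I+X([T])$.

\paragraph{Arm Selection}
Let $H_t\subseteq[t-1]$ index the samples available to client $i_t$, namely its own and
all those uploaded so far. Put $\Lambda_t=\lambda I+X(H_t)$ and
$\Lambda_t^+=\Lambda_t+\bx_t\bx_t^\top$. Given an input $\delta\in(0,1)$, the client
maximizes $\bx^\top\hat\theta_t+\alpha_t\|\bx\|_{\Lambda_t^{-1}}$ over $\cA_t$, where
\[
  \hat\theta_t=\Lambda_t^{-1}\sum_{s\in H_t}y_s\bx_s,\qquad
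  \alpha_t=\sigma\sqrt{\log\det(\Lambda_t/\lambda)+2\log(1/\delta)}+\sqrt\lambda .
\]

\paragraph{Communication Trigger}
A round starts after step $t\in E_p$ exactly when
\begin{equation}\label{eq:trigger}
  \Delta_t\,\log\frac{\det\Lambda_t^+}{\det U_t}>D_c .
\end{equation}
Here $\Delta_t$ is the time since the previous round, and $U_t$ is the active client's
regularized matrix just after that round. Our proofs hold whether $\Delta_t$ counts all
steps or only the client's own, and they also hold with $U_t=G_{p-1}$.

\paragraph{Incentivized Data Exchange}
Call a client's samples that have not been uploaded its \emph{backlog}. In a round, every
client reports the covariance matrix of its backlog, and the server selects participants.
Each participant uploads its whole backlog by sending the corresponding sum of
$y_s\bx_s$. Every client then receives the new aggregate statistics. Client $i$ has a
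sharing cost $D_i\ge0$, waived when its update is zero, and $D_{\max}=\max_iD_i$. A
participant is paid the amount, if any, by which its cost exceeds its data incentive. That
incentive is nonnegative: it is the relative increase in the client's determinant due to
the data it receives. The payment-efficient mechanism selects participants subject to
\begin{equation}\label{eq:beta}
  \det G_p\ge\beta\det W_p ,
\end{equation}
which the set of all clients always satisfies. The proof uses nothing else about the
selection.

\section{Methodology}

\subsection{A Common Budget for All Epochs}

Define the gain of epoch $p$ as $g_p=\log(\det W_p/\det W_{p-1})\ge0$. The gains
telescope, so the AM--GM inequality for the eigenvalues of $V_T$ gives
\begin{equation}\label{eq:budget}
  \sum_p g_p=\log\det(V_T/\lambda)\le
  R:=\Bigl\lceil d\log\Bigl(1+\frac{T}{\lambda d}\Bigr)\Bigr\rceil=O(d\log T).
\end{equation}
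The eigenvalues of $W_p^{-1/2}G_pW_p^{-1/2}$ lie in $(0,1]$, and by~\eqref{eq:beta} their
product is at least $\beta$. Hence each is at least $\beta$
\citep[cf.][Lemma~12]{abbasi2011}, and
\begin{equation}\label{eq:order}
  \Lambda_t\succeq G_p\succeq\beta W_p\qquad\text{for }t\in E_{p+1}.
\end{equation}
Both inequalities in~\eqref{eq:two} come from bounding the contribution of an epoch in
terms of $n_p$ and $g_p$, whose sums are at most $T$ and $R$.

\subsection{Guarantees of the Payment-efficient Mechanism}

Set
\[
  K=N\sqrt{dR\log T},\qquad \ell=d\log(1+T^3/\lambda)+6\log T=O(d\log T).
\]

\begin{theorem}\label{thm:main}
Run \model{} with $\beta\in(0,1]$ and
$D_c=\frac{T}{N^2d\log T}-\sqrt{\frac{T^2}{N^2dR\log T}}\,\log\beta$. On every run,
\[
  P\le K=O(Nd\log T),\qquad C_T=O(Nd^2)\cdot P=O(N^2d^3\log T),
\]
and, if client $i$ is paid in $P_i$ rounds,
\begin{equation}\label{eq:pay}
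  M_T\le D_{\max}\sum_iP_i\le
  (1+D_{\max})NP-\sum_{i:P_i>0}P_i\Bigl(\frac{\det(\lambda I)}{\det V_T}\Bigr)^{1/P_i}.
\end{equation}
If $\beta\ge e^{-1/N}$ and $e^{-10\ell}\le\delta<1$, then
\[
  R_T=O(d\sqrt T\log T)
\]
except with probability at most $N(K+1)^{N-1}\delta$. For $\delta=e^{-10\ell}$, the
failure probability is at most $1/T$ for all $N$ and $d$.
\end{theorem}

Appendix~\ref{app:proof} contains the proof. This is Theorem~4 of \citet{wei2023}, with
three points made precise.

\emph{Confidence level.} The original statement leaves $\delta$ unspecified, and its proof
takes $\delta=1/T$. That choice is covered: for fixed $N$ and $d$, the failure probability
is $\mathrm{polylog}(T)/T$. Our guarantee that is uniform in $N$ and $d$ uses the smaller
input $\delta=e^{-10\ell}$, which gives the same order of regret.

\emph{Payment.} The right side of~\eqref{eq:pay} is the bound reached in the original
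proof. The original statement prints it inside $O(\cdot)$ with $D_{\max}$ in place of
$1+D_{\max}$. That expression is at least $(D_{\max}-1)NP$, so the printed form follows
from~\eqref{eq:pay} for each fixed $D_{\max}>1$. For $0<D_{\max}\le1$ it is false.

\emph{Counter.} The trigger~\eqref{eq:trigger} is the one in the original text and proof,
where every round restarts the clock. The original pseudocode resets only the counters
of participants, and with that rule $P$ can be linear in $T$.
Appendix~\ref{app:examples} gives both counterexamples.

\section{Conclusion}

The guarantees of \model{} follow from two quadratic inequalities that hold on every run,
together with a confidence bound. The selection rule enters only through the determinant
constraint, so the same proof bounds regret and communication for any other mechanism
that enforces it. We leave open whether $\delta=1/T$ gives a failure probability that is
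small uniformly in $N$ and $d$.

\appendix

\section{Technical Lemmas}

Call a random set $S\subseteq[T]$ \emph{predictable} if, for each $t$, the event $t\in S$
is determined by the past and $(i_t,\cA_t,\bx_t)$. Its \emph{prefixes} are the sets
$S\cap[t]$ for $0\le t\le T$. We quote one result, applied to the vectors
$\mathbf 1\{t\in S\}\bx_t$.

\begin{lemma}[Theorem 1 of \citealp{abbasi2011}]\label{lem:sn}
Let $S$ be predictable, $\epsilon>0$ and $\gamma\in(0,1)$. With probability at least
$1-\gamma$, every prefix $A$ of $S$ satisfies
\[
  \|\xi(A)\|^2_{(\epsilon I+X(A))^{-1}}
  \le\sigma^2\bigl(\log\det(I+X(A)/\epsilon)+2\log(1/\gamma)\bigr).
\]
\end{lemma}

The set $H_t$ need not be predictable, because a sample is selected for upload after its
noise has influenced later arms. The next lemma handles this. It is the only
probabilistic step of the proof.

\begin{lemma}[Confidence Bound]\label{lem:conf}
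Let $\mathcal E$ be the event that $\|\hat\theta_t-\theta_\star\|_{\Lambda_t}\le\alpha_t$
for all $t\in[T]$.
\begin{enumerate}
\item[(a)] If $P\le K$ on every run, then $\Pr(\mathcal E^c)\le N(K+1)^{N-1}\delta$.
\item[(b)] If $\beta\ge e^{-1/N}$ and $\delta=e^{-10\ell}$, then
$\Pr(\mathcal E^c)\le1/T$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Lambda_t(\hat\theta_t-\theta_\star)=\xi(H_t)-\lambda\theta_\star$ and
$\|\lambda\theta_\star\|_{\Lambda_t^{-1}}\le\sqrt\lambda$. So it suffices to show that
$\|\xi(H_t)\|_{\Lambda_t^{-1}}\le\alpha_t-\sqrt\lambda$.

(a) Fix a client $i$ and integers $0\le q_j\le K$ for $j\ne i$. The set consisting of all
steps of $i$, and the steps of each $j\neq i$ in the first $q_j$ epochs, is predictable.
Each $H_t$ is a prefix of one of these at most $N(K+1)^{N-1}$ sets. Apply
Lemma~\ref{lem:sn} to each with $\epsilon=\lambda$ and $\gamma=\delta$.

(b) Apply Lemma~\ref{lem:sn} with $\epsilon=\lambda/T^2$ and $\gamma=T^{-3}$ to $[T]$ and
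to the sets $\{t\ge a:i_t=i_a\}$, $a\in[T]$. Except with probability
$(T+1)/T^3\le1/T$, all their prefixes $A$ and all $u\in\mathbb R^d$ satisfy
\begin{equation}\label{eq:block}
  |u^\top\xi(A)|\le\sigma\sqrt\ell\,\|u\|_{\epsilon I+X(A)} .
\end{equation}
Fix $t\in E_{p+1}$. Let $A_0$ be the earlier steps of $i_t$ in this epoch, and let
$A_1,\dots,A_m$ be the nonempty backlogs of the other clients after round $p$, so that
$m\le\min\{N,T\}$. Each $A_j$ consists of consecutive samples of one client, so
\eqref{eq:block} applies to every term of
\[
  \xi(H_t)=\xi(A_0)+\xi([t_p])-\sum_{j=1}^m\xi(A_j).
\]
We have $\epsilon I+X(A_0)\preceq\Lambda_t$. By~\eqref{eq:order}, also
$\epsilon I+X([t_p])\preceq W_p\preceq e\Lambda_t$ and
\[
  m\sum_{j=1}^m\bigl(\epsilon I+X(A_j)\bigr)\preceq\lambda I+N(W_p-G_p)
  \preceq\bigl(1+N(e^{1/N}-1)\bigr)G_p\preceq e\Lambda_t .
\]
Cauchy--Schwarz over $j$ now gives
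$|u^\top\xi(H_t)|\le(1+2\sqrt e)\,\sigma\sqrt\ell\,\|u\|_{\Lambda_t}$ for all $u$.
Therefore $\|\xi(H_t)\|_{\Lambda_t^{-1}}\le\sigma\sqrt{20\ell}\le\alpha_t-\sqrt\lambda$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Write $b=\log(1/\beta)\ge0$. The threshold in the theorem is exactly $D_c=T(R+Kb)/K^2$.

\begin{lemma}[Number of Rounds]\label{lem:rounds}
On every run, $P\le K$.
\end{lemma}

\begin{proof}
Assume $P\ge1$. At $t=t_p$ with $1\le p\le P$, we have $\Delta_t\le n_p$,
$\Lambda_t^+\preceq W_p$ and $U_t\succeq G_{p-1}$. So \eqref{eq:trigger}
and~\eqref{eq:beta} give $D_c\le n_p(g_p+b)$. By Cauchy--Schwarz and~\eqref{eq:budget},
\[
  P\sqrt{D_c}\le\sum_{p=1}^P\sqrt{n_p(g_p+b)}\le\sqrt{T(R+Pb)} .
\]
This says that $(R+Kb)/K^2\le(R+Pb)/P^2$. The function $u\mapsto(R+ub)/u^2$ is strictly
decreasing for $u>0$, so $P\le K$.
\end{proof}

\paragraph{Communication Cost:}
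In a round, each client sends and receives $O(d^2)$ scalars. Thus
$C_T=O(Nd^2)\cdot P=O(N^2d^3\log T)$.\qed

\paragraph{Monetary Incentive Cost:}
No payment exceeds $D_{\max}$, so $M_T\le D_{\max}\sum_iP_i\le D_{\max}NP$. The sum
subtracted in~\eqref{eq:pay} is at most $NP$, because $\det(\lambda I)\le\det V_T$. This
proves~\eqref{eq:pay}.\qed

\paragraph{Regret:}
Let $w_t=\min\{1,\|\bx_t\|_{\Lambda_t^{-1}}\}$, $Z_p=\sum_{t\in E_p}w_t$ and
$Z=\sum_pZ_p$. Put $B=1+N\sqrt{2D_c}$.

\begin{lemma}[Total Width]\label{lem:width}
On every run, $Z\le\sqrt{RT/\beta}+RB$.
\end{lemma}

\begin{proof}
Fix an epoch $p$ and a client. Let $J$ be the set of that client's steps in $E_p$ at which
the trigger does not fire. If $J$ is nonempty, let $s=\max J$. We have
$\det\Lambda_t^+/\det\Lambda_t=1+\|\bx_t\|^2_{\Lambda_t^{-1}}$, and $u\le2\log(1+u)$ on
$[0,1]$. Hence
\begin{equation}\label{eq:local}
  \Bigl(\sum_{t\in J}w_t\Bigr)^2
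  \le2|J|\sum_{t\in J}\log\frac{\det\Lambda_t^+}{\det\Lambda_t}
  \le2\Delta_s\log\frac{\det\Lambda_s^+}{\det U_s}\le2D_c ,
\end{equation}
where the sum telescopes because nothing is downloaded within an epoch. Only the last step
of the epoch can fire, and its width is at most one. Summing over clients gives
$Z_p\le B$.

Next let $Q=W_{p-1}^{-1/2}X(E_p)W_{p-1}^{-1/2}\succeq0$. By Cauchy--Schwarz
and~\eqref{eq:order},
\[
  e^{g_p}=\det(I+Q)\ge1+\tr Q=1+\sum_{t\in E_p}\|\bx_t\|^2_{W_{p-1}^{-1}}
  \ge1+\frac{\beta Z_p^2}{n_p}.
\]
Since $\log(1+u)\ge u/(1+u)$ for $u\ge0$, this gives
\[
  Z_p^2\le g_p\,(n_p/\beta+Z_p^2)\le g_p\,(n_p/\beta+BZ_p).
\]
Take square roots and sum over the epochs. By Cauchy--Schwarz and~\eqref{eq:budget},
$Z^2\le R\,(T/\beta+BZ)$. Solving this quadratic inequality proves the lemma.
\end{proof}

Now let $\beta\ge e^{-1/N}$, so that $1/\beta\le e$ and $Nb\le1$. As $R=O(d\log T)$,
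\[
  N^2D_c\le\frac{T}{d\log T}+\frac{T}{\sqrt{dR\log T}}=O(T/R).
\]
Also $R\le1+T/\lambda$. Hence $B=O(\sqrt{T/R})$, and Lemma~\ref{lem:width} gives
$Z=O(\sqrt{RT})$.

On the event $\mathcal E$, the choice of $\bx_t$ implies
\[
  \max_{\bx\in\cA_t}\bx^\top\theta_\star
  \le\bx_t^\top\hat\theta_t+\alpha_t\|\bx_t\|_{\Lambda_t^{-1}}
  \le\bx_t^\top\theta_\star+2\alpha_t\|\bx_t\|_{\Lambda_t^{-1}} .
\]
Together with $r_t\le2$, this gives $r_t\le2\max\{1,\alpha_t\}\,w_t$. For
$\delta\ge e^{-10\ell}$ we have
$\alpha_t\le\sigma\sqrt{R+20\ell}+\sqrt\lambda=O(\sqrt{d\log T})$, and so
\[
  R_T=O\bigl(\sqrt{d\log T}\cdot\sqrt{RT}\bigr)=O(d\sqrt T\log T).
\]
Lemmas~\ref{lem:conf} and~\ref{lem:rounds} give the stated bounds on
$\Pr(\mathcal E^c)$.\qed

\section{Two Details of the Printed Original}\label{app:examples}

These examples are not used in the proof. In both, $d=\lambda=1$, the horizon $T$ is a
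large multiple of four, and the only arm is $(2T)^{-1/2}$. Every regularized covariance
matrix is then a number in $[1,3/2]$. If the server holds $G$, a client with backlog size
and counter both equal to $k$ has trigger statistic
\[
  k\log\Bigl(1+\frac{k}{2TG}\Bigr)\ge k\log\Bigl(1+\frac{k}{3T}\Bigr).
\]

\paragraph{Payment}
Take $N=\beta=1$ and a cost $0<D_1\le1$. The client must upload in every round and
receives no new data, so $P_1=P$ and $M_T=D_1P$. Since $D_c=T/\log T$, every epoch has
length $o(T)$, and therefore $M_T\to\infty$. But the printed expression is
$P\bigl(D_1-(2/3)^{1/P}\bigr)\le\log(3/2)$.

\paragraph{Counter}
Suppose, as in Algorithm~1 of \citet{wei2023}, that $U_t=G_{p-1}$ and that a client counts
its own steps and resets the count only when it uploads. Take $N=2$, $\beta=e^{-1/2}$ and
$D_1=D_2=1$. Let the clients alternate, starting with client~1. Every participant set
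satisfies~\eqref{eq:beta}, since $\beta<2/3$, and every data incentive is at most $1/2$.
Their Algorithm~3 therefore buys just the smallest nonempty backlog. Also
$1<D_c=O(T/\log T)$, so a backlog of one sample never fires.

By induction, client~1 never uploads and client~2 never fires. Indeed, if client~1 fires
at its $k$th step, then $k\ge2$ and client~2 has between $1$ and $k-1$ samples in its
backlog. Client~2 uploads them, and its next step leaves a backlog of one. If client~1
does not fire, then the next step leaves client~2 with at most $k$ samples and the same
$G$, so it does not fire either.

Client~1 thus has backlog $k$ at its $k$th step. For $T/4\le k\le T/2$ its statistic is
$\Omega(T)$, which exceeds $D_c$. Hence $P\ge T/4$.

To repair the pseudocode, it is enough to reset the counter of the firing client as well.
The counters that fire then count disjoint sets of steps, so they sum to at most $T$ and
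can replace the $n_p$ in Lemma~\ref{lem:rounds}. We still have $\Delta_s\ge|J|$
in~\eqref{eq:local}, so all of Theorem~\ref{thm:main} holds for this version too.

\end{document}
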